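# Identifying Non-Gaussian Linear Time Series from Lagged Bivariate Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Many nonparametric procedures, including the bivariate energy distance clustering of Davis, Fernandes and Fokianos (2023), see a time series only through the laws of the pairs $(X_0,X_h)$. We study what these laws determine for linear processes with i.i.d. non-Gaussian noise, under a fractional moment condition and the matching summability of the filter.

Suppose first that the noise satisfies no Linnik identity. This covers all non-Gaussian laws with moments of every order and all Student laws except the Cauchy. Then two filters give the same bivariate laws only if they are *homometric*, an explicit combinatorial relation that is also sufficient for a common symmetric noise. Up to shift and scale, every filter has finitely many homometric partners, and a causal invertible filter has only itself.

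For arbitrary non-Gaussian noise, the same classification is proved for finite filters, for filters satisfying a non-recurrence condition, and for pairs of causal ARMA filters outside an explicit exceptional set. A stable ARMA(1,1) example shows that exceptions occur. Under a stronger non-recurrence condition, the bivariate laws of one series determine the filters of any finite number of independent non-Gaussian shocks, even with an added Gaussian process. An application to clustering is given.

**Keywords:** Characteristic function; clustering; energy distance; generalized spectrum; homometric sets; identifiability; linear process

**Mathematics Subject Classification:** Primary 62M10, 62E10; Secondary 60E10, 62H30.

## 1 Introduction

Davis, Fernandes and Fokianos (2023) cluster the components of a multivariate time series by energy distance. Their first dissimilarity compares the laws of blocks of consecutive observations. Their second, in Section 4.2 of that paper, compares only the laws of the pairs $(X_0,X_h)$, and so avoids estimating distributions of high dimension. The same reduction underlies the generalized spectrum (Hong, 1999), quantile and copula spectra (Dette et al., 2015), auto-distance correlation (Davis et al., 2018) and pairwise likelihood (Davis and Yau, 2011). None of these methods can separate two processes with the same bivariate laws. The purpose of this paper is to find out when two linear processes have this property.

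Consider $X_t=\sum_j a_j\varepsilon_{t-j}$ with i.i.d. noise. For Gaussian noise, only the modulus of the transfer function is identified. For non-Gaussian noise, the law of the *whole process* identifies the phase as well, under moment and spectral conditions; see Breidt and Davis (1992), Cheng (1992) and Chan et al. (2006). The criteria of Velasco (2020) and the reversibility theorem of Iglói and Terdik (2013) use higher-order spectra, which involve three or more time points. Velasco (2022) identifies parametric models by the pairwise independence of residuals, but each residual depends on many observations.

The closest earlier work we know is that of Giannakis and Mendel (1989). They combine the autocovariances with a one-dimensional slice of cumulants, which is a functional of the bivariate laws. Their approach concerns models of finite order with a nonzero cumulant of known order. We know of no earlier classification of the linear processes that share all their bivariate laws.

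We show that pairs usually recover the phase, and we describe how they fail. One obstruction is combinatorial and is related to the homometric sets of crystallography (Rosenblatt and Seymour, 1982). A second can arise only if the noise satisfies an identity of the kind studied by Linnik (1953) and, at the same time, ratios of filter coefficients recur infinitely often. Whenever either of these two features is absent, the first obstruction is the only one. The classification needs no finite variance, no nonzero cumulant and no bound on the model order.

Section 2 introduces homometric filters and gives an example of each obstruction. Section 3 states the identification theorems. Section 4 treats series driven by several shocks and returns to clustering. All proofs are in the Appendix.

## 2 Linear Processes and Homometric Filters

Fix $\delta\in(0,2]$, common to all processes under comparison. A *filter* is a nonzero real sequence $a=(a_j)_{j\in\mathbb Z}$, and a *noise* is a real i.i.d. sequence $\{\varepsilon_t\}$ with characteristic function $\varphi_\varepsilon$. We always assume
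$$
\sum_j|a_j|^\delta<\infty,\qquad |1-\varphi_\varepsilon(x)|\le C|x|^\delta . \tag{2.1}
$$
The second condition holds if $\mathbb E|\varepsilon_0|^\delta<\infty$, with $\mathbb E\varepsilon_0=0$ when $\delta>1$. The choice $\delta=2$ thus covers centered noise of finite variance with any square summable filter. Under (2.1) the series
$$
X_t=\sum_j a_j\varepsilon_{t-j},\qquad Y_t=\sum_j b_j\eta_{t-j} \tag{2.2}
$$
converge almost surely. They have *the same bivariate laws* if $(X_0,X_h)\overset d=(Y_0,Y_h)$ for all $h\in\mathbb Z$. Constants count as Gaussian variables.

Two filters are *equivalent* if $b_j=ca_{j+k}$ for some $c\neq0$ and $k\in\mathbb Z$. Since the noise can absorb a shift and a scale, at most the equivalence class is identifiable. A filter is *causal* if $a_j=0$ for $j<0$. We call a causal filter *invertible* if $a(z)=\sum_j a_jz^j$ has no zero in $|z|<1$.

Observe that $(X_0,X_h)=\sum_j(a_j,a_{j+h})\varepsilon_{-j}$. Scale the filters so that $\max|a_j|=\max|b_j|=1$. We call $a$ and $b$ **homometric** if, for every $h$, the nonzero vectors $(a_j,a_{j+h})$ and $(b_j,b_{j+h})$, $j\in\mathbb Z$, form the same multiset when each vector is identified with its negative. Homometric filters, so scaled and applied to the same symmetric noise, clearly give the same bivariate laws.

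For $v>0$ define the Laurent polynomials
$$
S_v^+(z)=\sum_{j:|a_j|=v}z^j,\qquad S_v^-(z)=\sum_{j:|a_j|=v}\operatorname{sgn}(a_j)z^j,
$$
and define $T_v^\pm$ in the same way from $b$.

**Lemma 2.1.** *Let $\max|a_j|=\max|b_j|=1$. The following are equivalent.*

*(a) The filters are homometric.*

*(b) There are rational functions $U^+,U^-$ with $U^\pm(z)U^\pm(1/z)=1$ and $T_v^\pm=U^\pm S_v^\pm$ for all $v$.*

*(c) There is a constant $c\ne0$ such that, for all $h$ and all $\rho\neq0$,*
$$
\#\{j:|a_j|=1,\ a_{j+h}=\rho a_j\}=c\,\#\{j:|b_j|=1,\ b_{j+h}=\rho b_j\}.
$$

Call $a$ **rigid** if every filter homometric to $a$ is equivalent to $a$. Recall that an algebraic unit is a root of a monic integer polynomial with constant term $\pm1$.

**Lemma 2.2.** *The filters homometric to $a$ form finitely many equivalence classes. The filter $a$ is rigid in each of the following cases.*

*(a) Some nonzero value of $|a_j|$ is attained exactly once or twice.*

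*(b) The filter is causal, and no zero of $a(z)$ in $|z|<1$ is an algebraic unit.*

*In particular, every causal invertible filter is rigid.*

**Example 1.** Let
$$
X_t=\varepsilon_t+\varepsilon_{t-1}+\varepsilon_{t-3},\qquad Y_t=\varepsilon_t+\varepsilon_{t-2}+\varepsilon_{t-3}.
$$
Each of the differences $1,2,3$ occurs once in $\{0,1,3\}$ and once in $\{0,2,3\}$. Hence the bivariate laws agree for every noise.

One noise variable enters all of $X_0,X_1,X_3$, but none enters all of $Y_0,Y_1,Y_3$. The law of a finite linear structure determines the directions of its non-Gaussian terms (Kagan et al., 1973, Chapter 10). So these triples have different laws for non-Gaussian noise. As $Y$ has the law of the time reversal of $X$, no test based on pairs can detect that $X$ is irreversible.

**Example 2.** Let $\varphi_\varepsilon(x)=e^{-|x|^\alpha}$ with $\delta\le\alpha<2$, and put $\lambda=2^{-1/\alpha}$. Consider
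$$
X_t-\lambda X_{t-1}=\varepsilon_t-2\lambda\varepsilon_{t-1},\qquad
Y_t+\lambda Y_{t-1}=\varepsilon_t+2\lambda\varepsilon_{t-1}.
$$
The filters are $a=(1,-\lambda,-\lambda^2,\dots)$ and $b_j=(-1)^ja_j$. Since $\sum_{j\ge1}\lambda^{j\alpha}=1$, for $h\ge1$ we have
$$
\sum_j|a_js+a_{j+h}t|^\alpha=|t|^\alpha\sum_{j=0}^{h-1}2^{-j}+|s-\lambda^ht|^\alpha+|s+\lambda^ht|^\alpha .
$$
This is even in $t$, and passing from $a$ to $b$ only replaces $t$ by $(-1)^ht$. The bivariate laws therefore agree. Yet $a$ is rigid by Lemma 2.2(a) and is not equivalent to $b$, so the filters are not homometric. For $\alpha<1$ both are causal and invertible.

## 3 Identification from Lagged Bivariate Distributions

Example 2 has three special features: the noise is stable, the ratios $a_{j+h}/a_j$ recur, and $a_0$ is the negative of the value extrapolated from the tail. We formulate a condition excluding each one.

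The noise satisfies a **Linnik identity** if there are two different multisets $\{c_i\}$ and $\{d_i\}$ of positive numbers, with $\sum c_i^\delta+\sum d_i^\delta<\infty$, such that
$$
\prod_i|\varphi_\varepsilon(c_ix)|=\prod_i|\varphi_\varepsilon(d_ix)|,\qquad x\in\mathbb R. \tag{3.1}
$$
Gaussian and stable laws satisfy such identities. The next lemma shows that many other common laws do not. Part (a) goes back to Marcinkiewicz (1939).

**Lemma 3.1.** *Put $\psi=-\log|\varphi_\varepsilon|^2$. The noise satisfies no Linnik identity in either of the following cases.*

*(a) It is non-Gaussian and has moments of all orders.*

*(b) The function $\varphi_\varepsilon$ has no real zero, and $\psi(x)=c|x|^\alpha+O(|x|^\beta)$ as $|x|\to\infty$, where $c\ge0$, $0\le\beta<\min(\alpha,\delta)$ and $\psi\not\equiv c|x|^\alpha$.*

Part (b) covers nondegenerate laws whose characteristic function has no zero and decays at most polynomially. It also covers Student's $t_\nu$ for $\nu\ne1$, where $\psi(x)=2\sqrt\nu|x|-(\nu-1)\log|x|+O(1)$.

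The second condition concerns the filter alone.

**(F)** There is a sequence $j_n$ with $a_{j_n}\neq0$ for which only finitely many pairs $(h,\rho)$, $\rho\ne0$, satisfy $a_{j_n+h}=\rho a_{j_n}$ for infinitely many $n$.

Every finite filter satisfies (F), with $j_n$ constant. So does every infinite filter for which, at each lag $h\ne0$, each nonzero ratio $a_{j+h}/a_j$ occurs only finitely often.

For the third condition, let $a$ be a causal ARMA filter. There is a unique exponential polynomial $\tilde a_j=\sum_i\pi_i(j)r_i^j$, $j\in\mathbb Z$, that equals $a_j$ for large $j$. Here the $\pi_i$ are polynomials and $0<|r_i|<1$.

**(S)** There is no $j$ with $a_j=-\tilde a_j\ne0$.

Condition (S) holds for every causal ARMA$(p,q)$ filter with $q<p$, because then $a_j=\tilde a_j$ for $j\ge0$. For $a(z)=(1+\theta z)/(1-\phi z)$ with $\phi\neq0$, it excludes only $\theta=-2\phi$.

**Theorem 3.1.** *Let $X$ and $Y$ in (2.2) have the same bivariate laws, and let $\varepsilon$ be non-Gaussian. Then $a$ and $b$ are homometric under any one of the following assumptions.*

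*(i) The noise $\varepsilon$ satisfies no Linnik identity.*

*(ii) The filter $a$ satisfies (F).*

*(iii) Both filters are causal ARMA filters satisfying (S).*

*If in addition $a$ is rigid, then $b$ is equivalent to $a$.*

In (i) and (ii), nothing beyond (2.1) is assumed about $b$ or $\eta$. Example 1 shows that "homometric" cannot be replaced by "equivalent". Example 2 shows that the conclusion can fail when none of the three assumptions holds.

Under (i), each lag already determines part of the filter.

**Theorem 3.2.** *Suppose that $\varepsilon$ satisfies no Linnik identity and that $(X_0,X_h)\overset d=(Y_0,Y_h)$ for one value of $h$. Let $J$ and $J'$ be uniformly distributed on the maximizers of $|a_j|$ and $|b_j|$, respectively. Then*
$$
a_{J+h}/a_J\overset d=b_{J'+h}/b_{J'} .
$$

For instance, if $a_0$ is the unique coefficient of largest modulus, the law of $(X_0,X_h)$ determines $a_h/a_0$ and, by stationarity, $a_{-h}/a_0$.

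Once the filter is known, the law of the process follows under standard deconvolution conditions.

**Corollary 3.1.** *In Theorem 3.1, suppose also that $a$ is causal and rigid and that $\varepsilon$ has finite variance. Suppose that either $\varphi_\varepsilon$ has no real zero or $\varepsilon$ has a moment generating function near zero. Then the processes $X$ and $Y$ have the same law.*

In particular, a causal invertible linear process whose noise is non-Gaussian and has a moment generating function is determined by its bivariate laws among all linear processes satisfying (2.1).

**Remark 1.** We do not classify the exceptions that remain when (i)–(iii) all fail. The results concern the bivariate laws including their margins, and make no claim about lagged copulas alone.

## 4 Multivariate Time Series Clustering

### 4.1 Components driven by several shocks

A component of a vector autoregression is usually driven by several shocks. We therefore consider
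$$
X_t=G_t+\sum_{k=1}^m\sum_j a^{(k)}_j\varepsilon^{(k)}_{t-j},\qquad
Y_t=G'_t+\sum_{l=1}^{m'}\sum_j b^{(l)}_j\eta^{(l)}_{t-j}. \tag{4.1}
$$
Here $G$ and $G'$ are arbitrary stationary Gaussian processes, all noises are non-Gaussian, and (2.1) holds. Within each representation, the noises and the Gaussian process are mutually independent. We use the following condition.

**(N)** Each $a^{(k)}$ has infinite support. The equation $a^{(k')}_{j+h}=\rho a^{(k)}_j\neq0$ has only finitely many solutions $j$, unless $k'=k$, $h=0$ and $\rho=1$.

**Theorem 4.1.** *Let the processes in (4.1) have the same bivariate laws, and let the filters of $X$ satisfy (N). Then every $b^{(l)}$ is equivalent to some $a^{(k)}$, and every $a^{(k)}$ is equivalent to some $b^{(l)}$.*

Under (N), the bivariate laws of one scalar series thus determine the number of inequivalent filters and all their coefficients, up to shift and scale. For static models with more sources than observations, see Kagan et al. (1973) and Wang and Seigal (2024).

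For ARMA filters, (N) is easy to check. By the Skolem–Mahler–Lech theorem (Lech, 1953), a nonzero exponential polynomial has finitely many integer zeros if no ratio of two of its distinct bases is a root of unity. Suppose that the filters are causal ARMA filters of infinite support, and that their autoregressive roots, taken together, have this property. Then (N) says that no tail $\tilde a^{(k)}$ is proportional to a shift of another tail or to a nonzero shift of itself. For $m=1$, this holds whenever the autoregressive order after cancellation is at least two, whatever the moving average part.

### 4.2 Clustering from pairs

Let $\mathbf X_t=(X_{t1},\dots,X_{td})^T$ be stationary and ergodic, and observed for $t=1,\dots,n$. Let $D^{(\ell)}_{jk}$ be the sample energy distance between $(X_{tj},X_{t+\ell,j})$ and $(X_{tk},X_{t+\ell,k})$, with the margins used for $\ell=0$. Davis et al. (2023) apply Ward's linkage to $D=\sum_{\ell=0}^hD^{(\ell)}$.

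**Corollary 4.1.** *Suppose that each component is a linear process as in (2.2), with a causal rigid filter and a non-Gaussian noise having a moment generating function near zero. Let $K$ be the number of distinct process laws among the components. There is an $h_0$ such that, for each fixed $h\ge h_0$, almost surely for all large $n$, cutting the dendrogram at $K$ clusters groups the components exactly by process law.*

**Remark 2.** The lag $h_0$ depends on the processes. Theorem 3.2 indicates which lags are informative. If two filters have unique peaks, lag $\ell$ separates them whenever their coefficients, divided by the peak value, differ $\ell$ steps before or after the peak.

## A Appendices

Unless stated otherwise, filters are scaled to have largest modulus one. We write $\psi=-\log|\varphi_\varepsilon|^2$ and $\chi=-\log|\varphi_\eta|^2$, with subscripts when there are several noises. These functions are even and take values in $[0,\infty]$. Near zero they are continuous and $O(|x|^\delta)$.

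### A.1 Proofs of Lemmas 2.1 and 2.2

**Proof of Lemma 2.1.** The coefficient of $z^h$ in $S_v^\pm(1/z)S_w^\pm(z)$ is $n_+\pm n_-$, where
$$
n_\pm=\#\{j:|a_j|=v,\ a_{j+h}=\pm(w/v)a_j\}.
$$
Under (b), these products are the same for $a$ and $b$. So the counts of vectors with two nonzero entries agree. The case $h=0$ gives the number of coefficients of each modulus, and the counts of vectors with one zero entry follow by subtraction. Thus (b) implies (a). Clearly (a) implies (c).

Under (c), we have $S_1^\pm(1/z)S_v^\pm(z)=c\,T_1^\pm(1/z)T_v^\pm(z)$ for all $v$. Comparing leading coefficients for $v=1$ and the sign $+$ gives $c=1$. Then (b) holds with
$$
U^\pm(z)=\frac{S_1^\pm(1/z)}{T_1^\pm(1/z)}=\frac{T_1^\pm(z)}{S_1^\pm(z)}. \qquad\square
$$

**Proof of Lemma 2.2.** We use the factorization argument of Rosenblatt and Seymour (1982). Write $U^-=P/Q$ in lowest terms in $\mathbb Z[z,z^{-1}]$. Then $Q$ divides every $S_v^-$, so its extreme coefficients are $\pm1$. The relation $P(z)P(1/z)=Q(z)Q(1/z)$ and coprimality give $P(z)=\pm z^kQ(1/z)$. The polynomials $T_v^-=U^-S_v^-$ determine $b$, and $S_1^-$ has finitely many divisors up to units. This proves finiteness.

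If $Q$ is a monomial, then $b$ is equivalent to $a$. Suppose that it is not. A root of $Q$ on the unit circle would also be a root of $P$, so there is none. The nonzero roots of $Q$ are algebraic units whose product has modulus one. Hence one of them, $z_0$, satisfies $0<|z_0|<1$, and $S_v^-(z_0)=0$ for all $v$.

This is impossible if some $S_v^-$ has one or two terms. If $a$ is causal, it gives $a(z_0)=\sum_v vS_v^-(z_0)=0$, which (b) excludes. $\square$

### A.2 Dilations and the proof of Lemma 3.1

**Lemma A.1.** *Let $\psi_1,\dots,\psi_m$ belong to non-Gaussian noises. A nonempty sum $\sum_i\psi_{k(i)}(\lambda_ix)$, with $\lambda_i>0$ and $\sum\lambda_i^\delta<\infty$, is not a polynomial on any neighborhood of zero.*

**Proof.** The sum is $-\log\varphi_\xi$, where $\xi$ is a sum of independent, scaled and symmetrized noise variables. If it is a polynomial near zero, then $\varphi_\xi$ is an entire characteristic function and equals the exponential of that polynomial's negative. By Marcinkiewicz's theorem $\xi$ is Gaussian. By Cramér's theorem, so is each independent summand, a contradiction. For these theorems see Lukacs (1970, Chapters 7 and 8). $\square$

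Let $\mathcal A$ be the set of formal sums $E=\sum_{\lambda>0}e_\lambda[\lambda]$, with complex coefficients, such that $\sum|e_\lambda|\lambda^\delta<\infty$ and only finitely many *scales* $\lambda$ with $e_\lambda\neq0$ exceed any given positive number. Multiplication is defined by $[\lambda][\mu]=[\lambda\mu]$. The terms of largest scale multiply, so $\mathcal A$ is an integral domain. It acts on functions that are $O(|x|^\delta)$ near zero by
$$
(Ef)(x)=\sum_\lambda e_\lambda f(\lambda x).
$$

We shall twice use the following fact. Let $\theta_i\in\mathbb R^2$ be countably many pairwise nonparallel nonzero vectors, and let $E_i\in\mathcal A$. For all but countably many unit vectors $u$,
$$
\sum_i\big[\,|\langle\theta_i,u\rangle|\,\big]E_i=0\quad\Longrightarrow\quad E_i=0\ \text{ for all } i. \tag{A.1}
$$
Indeed, the scales of the $E_i$ generate a countable multiplicative group. Outside a countable set of $u$, the numbers $|\langle\theta_i,u\rangle|$ are nonzero and lie in distinct cosets of that group. The summands in (A.1) then have no scale in common.

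**Proof of Lemma 3.1.** Suppose that (3.1) holds.

(a) By the theorems of Marcinkiewicz and Cramér, the symmetrized noise has nonzero cumulants of infinitely many even orders $r$. Differentiating the logarithm of (3.1) at zero gives $\sum c_i^r=\sum d_i^r$ for these $r$. Now cancel the common elements of the two multisets and let $r\to\infty$. The largest remaining element dominates, which is a contradiction.

(b) There is a nonzero $E\in\mathcal A$ with $E\psi=0$ on $\mathbb R$. Put
$$
f(x)=\psi(2x)-2^\alpha\psi(x),\qquad k(u)=e^{-\delta u}f(e^u).
$$
Then $k$ is bounded, is $O(e^{-(\delta-\beta)u})$ as $u\to\infty$, and satisfies $\sum e_\lambda\lambda^\delta k(u+\log\lambda)=0$. Thus convolution with a nonzero finite measure annihilates $k$. By Wiener's theorem (Rudin, 1991, Theorem 9.3), the distribution $\hat k$ vanishes where the Fourier transform of that measure is nonzero. In particular it vanishes on an open interval.

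On the other hand, $\hat k$ is the boundary value of $\int k(u)e^{-i\zeta u}\,du$, which is analytic in $0<\operatorname{Im}\zeta<\delta-\beta$. An analytic function whose distributional boundary value vanishes on an interval is zero (Hörmander, 1990, Section 3.1). Hence $f=0$, and $\psi(x)=2^{-n\alpha}\psi(2^nx)\to c|x|^\alpha$. This contradicts the assumption. $\square$

### A.3 Proofs of Theorems 3.2 and 3.1(i)

Omitting terms of scale zero, put
$$
E_a=\sum_j\big[\,|a_j|\,\big],\qquad P_a(u)=\sum_j\big[\,|u_1a_j+u_2a_{j+h}|\,\big],
$$
and likewise for $b$. Equality of the laws at lag $h$ gives $E_a\psi=E_b\chi$ and $P_a(u)\psi=P_b(u)\chi$ on $\mathbb R$. All terms are nonnegative, so the sums can be rearranged to give
$$
E_bP_a(u)\psi=P_b(u)E_b\chi=E_aP_b(u)\psi .
$$
Since the noise satisfies no Linnik identity, $E_bP_a(u)=E_aP_b(u)$ in $\mathcal A$.

For $\rho\in\mathbb R$, let $\theta_\rho=(1,\rho)$, and let $E_a(\rho)$ be the sum of $[\,|a_j|\,]$ over the $j$ with $a_j\ne0$ and $a_{j+h}=\rho a_j$. Let $\theta_\infty=(0,1)$, and let $E_a(\infty)$ be the sum of $[\,|a_{j+h}|\,]$ over the $j$ with $a_j=0\neq a_{j+h}$. Then
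$$
P_a(u)=\sum_\rho\big[\,|\langle\theta_\rho,u\rangle|\,\big]E_a(\rho),
$$
so (A.1) gives $E_bE_a(\rho)=E_aE_b(\rho)$ for every $\rho$. Let $n_a$ and $n_b$ be the numbers of coefficients of modulus one. Comparing the coefficients of $[1]$ yields
$$
n_b\,\#\{j:|a_j|=1,\ a_{j+h}=\rho a_j\}=n_a\,\#\{j:|b_j|=1,\ b_{j+h}=\rho b_j\}.
$$
This is Theorem 3.2. If it holds for all $h$, Lemma 2.1 gives Theorem 3.1(i). $\square$

### A.4 Separating the directions

For arbitrary noise we must separate the contributions of the different ratios $a_{j+h}/a_j$. The classical method (Kagan et al., 1973) removes one direction at a time by differencing, and needs finitely many directions. We instead derive one dilation equation, of the type considered by Linnik (1953), that holds for all directions and lags.

Let $\mathbb G=\mathbb Z\times(\mathbb R\setminus\{0\})$, with the group law $(j,c)+(j',c')=(j+j',cc')$, and put $|(j,c)|=|c|$. The *graph* of $a$ is
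$$
A=\{(j,a_j):a_j\ne0\}\subset\mathbb G .
$$
Two filters are equivalent exactly when their graphs are translates. Write $A_k$ and $B_l$ for the graphs of the filters in (4.1).

**Lemma A.2.** *Let the processes in (4.1) have the same bivariate laws. There are $r>0$ and $N$ such that, for every $g\in\mathbb G$,*
$$
\sum_k\sum_{p\in A_k}1_{A_k}(p+g)\,\psi_k(|p|x)\ \equiv\ \sum_l\sum_{p\in B_l}1_{B_l}(p+g)\,\chi_l(|p|x), \tag{A.2}
$$
*where $\equiv$ means that the difference agrees on $[-r,r]$ with a polynomial of degree at most $N$.*

**Proof.** Put $M=m+m'$ and $f=(\psi_1,\dots,\psi_m,-\chi_1,\dots,-\chi_{m'})^T$. List the corresponding filters as $c^{(1)},\dots,c^{(M)}$. For a line $L$ through the origin of $\mathbb R^2$, choose a unit vector $\theta_L\in L$. Let $V_{h,L}\in\mathcal A^M$ be the row whose $k$th entry is the sum of $[\,|v|\,]$ over the $j$ for which $v=(c^{(k)}_j,c^{(k)}_{j+h})$ lies in $L\setminus\{0\}$. Define
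$$
F_{h,L}=V_{h,L}f,\qquad P_{h,u}=\sum_L\big[\,|\langle\theta_L,u\rangle|\,\big]V_{h,L}.
$$
Equality of the bivariate laws gives, for $u$ near zero,
$$
\sum_LF_{h,L}(\langle\theta_L,u\rangle)=q_h(u), \tag{A.3}
$$
where $q_h$ is a quadratic form coming from the Gaussian parts. In particular, each $P_{h,u}f$ is a multiple of $x^2$ near zero.

*Step 1: a common dilation equation.* By (A.1), a column in $\mathcal A^M$ annihilated by all the rows $P_{h,u}$ is annihilated by all the rows $V_{h,L}$. Hence each $V_{h,L}$ lies in the span of the $P_{h,u}$ over the fraction field of $\mathcal A$.

Choose a basis $P_1,\dots,P_s$ of this span from among the $P_{h,u}$, and a nonzero $s\times s$ minor $\Delta_0$ of the matrix with these rows. Cramer's rule gives
$$
\Delta_0V_{h,L}=\sum_{i=1}^sC_{h,L,i}P_i ,
$$
where $C_{h,L,i}\in\mathcal A$ is the same minor with row $i$ taken from $V_{h,L}$. The scales in $V_{h,L}$ are at most $\sqrt2$. So the scales in $C_{h,L,i}$ are bounded uniformly in $h$ and $L$. It follows that $\Delta_0F_{h,L}$ is a multiple of $x^2$ on an interval independent of $h$ and $L$.

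The nonzero element $\Delta=([1]-4[1/2])\Delta_0$ therefore annihilates $x^2$ and every $F_{h,L}$ on that interval. Divide $\Delta$ by its term of largest scale. We obtain $r>0$, $\kappa\in(0,1)$ and coefficients $d_\lambda$, with $C_0=\sum|d_\lambda|\lambda^\delta<\infty$ and $\sum d_\lambda\lambda^2=1$, such that
$$
F_{h,L}(x)=\sum_{\lambda\le\kappa}d_\lambda F_{h,L}(\lambda x),\qquad |x|\le r. \tag{A.4}
$$
Decrease $r$ so that the entries of $f$ are continuous and bounded by $C|x|^\delta$ on $[-2r,2r]$. Then $|F_{h,L}(x)|\le w_{h,L}|x|^\delta$ on $[-r,r]$, where $\sum_Lw_{h,L}<\infty$.

*Step 2: extension.* Use (A.4) to extend the restriction of $F_{h,L}$ from $[-r,r]$ successively to the intervals $|x|\le r\kappa^{-n}$. The extension $\tilde F_{h,L}$ is even and continuous and satisfies (A.4) on $\mathbb R$. On the $n$th interval it is bounded by $w_{h,L}\max(1,C_0)^n|x|^\delta$. Thus, for some $N$ independent of $h$ and $L$,
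$$
|\tilde F_{h,L}(x)|\le Cw_{h,L}(1+|x|)^N .
$$
The function $H(u)=\sum_L\tilde F_{h,L}(\langle\theta_L,u\rangle)-q_h(u)$ satisfies $H(u)=\sum d_\lambda H(\lambda u)$ on $\mathbb R^2$. It vanishes near zero by (A.3), and hence everywhere.

*Step 3: Fourier transform.* Let $\zeta\in C_c^\infty(\mathbb R\setminus\{0\})$ be even, and let $\beta$ be a smooth even function on the unit circle. Put $\Phi(\xi)=\zeta(|\xi|)\beta(\xi/|\xi|)$. Since $\Phi$ vanishes near zero, $\int q_h\hat\Phi=0$. Integrating first in the direction orthogonal to $\theta_L$ gives
$$
0=\int H\hat\Phi=2\pi\sum_L\beta(\theta_L)\int_{\mathbb R}\tilde F_{h,L}(x)\hat\zeta(x)\,dx .
$$
The last integrals are absolutely summable over $L$, and $\beta$ is arbitrary. So each of them is zero. As $\tilde F_{h,L}$ is even, its Fourier transform is supported at the origin. Hence $\tilde F_{h,L}$ is a polynomial, of degree at most $N$.

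Finally, let $g=(h,\rho)$ and let $L$ be spanned by $(1,\rho)$. The difference of the two sides of (A.2) is $F_{h,L}\big(x/\sqrt{1+\rho^2}\big)$. $\square$

Because $r$ and $N$ do not depend on $g$, we may take limits in (A.2). Let $p_n$ be a sequence in the countable group generated by the graphs. Along a subsequence, the functions $1_{A_k}(p_n+\cdot)$ and $1_{B_l}(p_n+\cdot)$ converge pointwise to the indicators of sets $W_k$ and $W'_l$. Each of these sets has at most one point with a given first coordinate. Put $g=p_n-y$ in (A.2). Dominated convergence gives, for every $y\in\mathbb G$,
$$
\sum_k\sum_{w\in W_k}1_{A_k}(y+w)\,\psi_k(|y+w|x)\ \equiv\ \sum_l\sum_{w\in W'_l}1_{B_l}(y+w)\,\chi_l(|y+w|x). \tag{A.5}
$$
By Lemma A.1, one side is an empty sum exactly when the other is.

### A.5 Proof of Theorem 3.1(ii) and (iii)

By Cramér's theorem $\eta$ is also non-Gaussian, so Lemma A.2 applies with $m=m'=1$. Let $A$ and $B$ be the two graphs.

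**Reduction to a numerical identity.** Let $\mathcal B$ be the commutative unital Banach algebra of all complex sums $\sum_{0<\lambda\le1}e_\lambda[\lambda]$ with finite norm $\sum|e_\lambda|\lambda^\delta$. It acts on the germs at zero of even continuous complex functions that are $O(|x|^\delta)$. It preserves the polynomial germs, and so acts on the quotient by them.

In this quotient, the module $\mathcal B\psi+\mathcal B\chi$ is finitely generated, and it is nonzero by Lemma A.1. It therefore has a simple quotient. By the Gelfand–Mazur theorem, this quotient is $\mathbb C$, with $\mathcal B$ acting through a character $\tau$ of norm one. Write $\tau(\lambda)$ for $\tau([\lambda])$. This function is multiplicative and satisfies $|\tau(\lambda)|\le\lambda^\delta$.

Let $c_1$ and $c_2$ be the images of $\psi$ and $\chi$. They are not both zero, and (A.2) becomes
$$
c_1\sum_{p\in A}\tau(|p|)1_A(p+g)=c_2\sum_{p\in B}\tau(|p|)1_B(p+g),\qquad g\in\mathbb G. \tag{A.6}
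$$

If $\tau$ vanishes at one $\lambda<1$, then by multiplicativity it vanishes at every $\lambda<1$. In that case, taking $g$ to be the identity shows that $c_1c_2\ne0$. Then (A.6) is condition (c) of Lemma 2.1, and the proof is finished.

We may therefore assume that $\tau$ never vanishes. It extends to a homomorphism from $(0,\infty)$ to $\mathbb C\setminus\{0\}$, and $|\tau|$ is injective.

**An arithmetic lemma.** Consider Laurent polynomials in the monomials $z^j[\lambda]$, $j\in\mathbb Z$, $\lambda>0$. Finitely many such monomials lie in a lattice $\mathbb Z\times\Gamma$, with $\Gamma$ a finitely generated subgroup of $(0,\infty)$. Unique factorization and Newton polytopes are therefore available. Define a $\mathbb C$-linear ring involution by
$$
(z^j[\lambda])^*=\tau(\lambda)\,z^{-j}[1/\lambda].
$$
Call a nonzero integer Laurent polynomial *unimodular* if its coefficients at the vertices of its Newton polytope are all $\pm1$. Extreme terms in a generic direction multiply. Hence products and integer factors of unimodular polynomials are unimodular.

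**Lemma A.3.** *Let $R$ be a ratio of unimodular polynomials such that $RR^*$ is constant. Then $R=[\lambda]U(z)$ for some $\lambda>0$, where $U$ is a ratio of unimodular polynomials in $z$ alone and $U(z)U(1/z)=1$.*

**Proof.** Write $R=P/Q$ in lowest terms over $\mathbb Z$. Then $P$ and $Q$ are unimodular and remain coprime over $\mathbb C$. From $PP^*=cQQ^*$ we get $P\mid Q^*$ and $Q\mid P^*$. Thus $Q^*$ equals $\gamma P$ times a monomial, for some $\gamma\in\mathbb C\setminus\{0\}$.

Comparing vertex coefficients gives $|\tau(\mu)|=|\gamma|$ for every vertex $z^j[\mu]$ of $Q$. Since $|\tau|$ is injective, all vertices of $Q$ have the same scale. So do all its terms, and the same then holds for $P$. Hence $R=[\lambda]U(z)$.

The constant $U(z)U(1/z)$ is $\pm1$, as the leading coefficients show. It equals $|U(z)|^2$ on the unit circle, so it is $1$. $\square$

For $W\subset\mathbb G$, put
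$$
W^+=\sum_{(j,c)\in W}z^j[\,|c|\,],\qquad W^-=\sum_{(j,c)\in W}\operatorname{sgn}(c)\,z^j[\,|c|\,].
$$
Thus $A^\pm=\sum_vS_v^\pm(z)[v]$ and $B^\pm=\sum_vT_v^\pm(z)[v]$. Each sign is treated separately below.

**Proof of Theorem 3.1(ii).** Take $p_n=(j_n,a_{j_n})$ from (F), and pass to a subsequence with limit sets $W$ and $W'$ as in (A.5). By (F), the set $W$ is finite, and it contains the identity.

We first show that $W'$ is finite and nonempty. By (A.5) and Lemma A.1,
$$
A-W=B-W'.
$$
So there is a point $w_0\in W'$, and $B\subset A-W+w_0$. Let $w'\in W'$. Then $p_n+w'\in B$ for large $n$. As $W$ is finite, some $w\in W$ satisfies $p_n+w'-w_0+w\in A$ for infinitely many $n$. Hence $w'\in W-W+w_0$, which is a finite set.

Now put $g=p_n-y$ in (A.6), let $n\to\infty$, and divide by $\tau(|y|)$. This gives
$$
c_1\sum_{w\in W}\tau(|w|)1_A(y+w)=c_2\sum_{w\in W'}\tau(|w|)1_B(y+w).
$$
These sums are finite. We may therefore replace $y$ by $p_n+y$ and take a second limit, which replaces $A$ and $B$ by $W$ and $W'$. The two identities imply
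$$
c_1(W^\pm)^*A^\pm=c_2(W'^\pm)^*B^\pm,\qquad c_1(W^\pm)^*W^\pm=c_2(W'^\pm)^*W'^\pm . \tag{A.7}
$$
The polynomials $W^\pm$ and $W'^\pm$ are nonzero, with coefficients in $\{0,\pm1\}$. The second identity shows that $c_1c_2\ne0$. By Lemma A.3, it also gives $W'^\pm=[\lambda]U(z)W^\pm$.

Substitute this into the first identity. Series in $[\lambda]$ with coefficients in $\mathbb C(z)$, and with finitely many scales above any positive number, form an integral domain. We can thus cancel $(W^\pm)^*$ and obtain
$$
B^\pm=\gamma[\lambda]U(z)A^\pm
$$
for a constant $\gamma\neq0$. Both series have largest scale one, so $\lambda=1$. The leading coefficients in $T_1^\pm=\gamma US_1^\pm$ give $\gamma=\pm1$. Condition (b) of Lemma 2.1 follows. $\square$

**Proof of Theorem 3.1(iii).** If either filter satisfies (F), apply part (ii), exchanging $X$ and $Y$ if necessary. Assume that neither does.

*The tails are geometric along residue classes.* Choose $k$ so that no ratio of the numbers $r_i^k$ is a root of unity other than one. Suppose that, for some $e$, the sequence $y_n=\tilde a_{e+kn}$ is neither zero nor geometric. By the Skolem–Mahler–Lech theorem, $y_n\neq0$ for large $n$. By the same theorem, a relation $\tilde a_{e+h+kn}=\rho y_n$ that holds infinitely often holds for all $n\in\mathbb Z$.

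Two such relations, with nonzero ratios $\rho,\rho'$ and lags $h$ and $h+ks$, $s\ne0$, would give $y_{n+s}=(\rho'/\rho)y_n$. All polynomial coefficients of $y_n$ would then be constant, and all its bases would have the same $s$th power. By the choice of $k$, the sequence would be geometric. So at most $k$ pairs $(h,\rho)$ recur along $j_n=e+kn$, and (F) holds, contrary to assumption.

After doubling $k$, each nonzero residue class therefore satisfies $\tilde a_{e+kn}=\tilde a_e\mu_e^n$ with $0<\mu_e<1$. Choose $j_0$ so that $a_j=\tilde a_j$ for $j\ge j_0$. Summing the geometric series turns $A^\pm$ into the rational function
$$
A^\pm=(\text{terms with } j<j_0)+\sum_e\frac{m_e}{1-u_e},\qquad u_e=z^k[\mu_e]. \tag{A.8}
$$
Here $e$ runs over the nonzero classes, and $m_e$ is the term with the first index $j\geq j_0$ in class $e$.

*This function is a ratio of unimodular polynomials.* The denominator $\prod_e(1-u_e)$ is unimodular. Fix a vertex of the corresponding numerator. Choose a linear functional $\omega$, injective on the exponent lattice, whose minimum over the numerator's Newton polytope is attained at that vertex.

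Expand (A.8) in increasing order of $\omega$, using
$$
\frac1{1-u}=\sum_{n\ge0}u^n\ \text{ if }\omega(u)>0,\qquad \frac1{1-u}=-\sum_{n<0}u^n\ \text{ if }\omega(u)<0 .
$$
A power $z^j$ with $j\ge j_0$ receives at most one term. A power with $j<j_0$ receives at most the term of $a_j$ and the negative of the term of $\tilde a_j$. If these have the same scale, then $a_j=\tilde a_j$ by (S), and they cancel. So every coefficient of the expansion lies in $\{0,\pm1\}$. The chosen vertex term is the product of the lowest terms of the expansion and of the denominator. Its coefficient is therefore $\pm1$. The same argument applies to $B^\pm$.

*Conclusion.* Evaluate the monomials at the characters $\xi$ of a common exponent lattice that satisfy $|\xi(z^j[\lambda])|=|\tau(\lambda)|^{1/2}$. On this torus, the series $A^\pm$, $B^\pm$ and their images under $*$ converge absolutely, because the filters decay geometrically. By (A.6),
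$$
c_1(A^\pm)^*A^\pm=c_2(B^\pm)^*B^\pm
$$
on the torus, and hence as rational functions. The functions $A^\pm$ and $B^\pm$ are nonzero, so $c_1c_2\ne0$.

Lemma A.3 now gives $B^\pm=[\lambda]U(z)A^\pm$. Clearing the denominator of $U$ and comparing Fourier coefficients on the torus shows that this also holds as an identity of series. As before $\lambda=1$, and Lemma 2.1(b) applies. $\square$

### A.6 Proof of Theorem 4.1

Write $0$ for the identity of $\mathbb G$. Condition (N) says that $A_k\cap(A_{k'}-g)$ is finite unless $k=k'$ and $g=0$. Consequently, if the points $p_n$ in (A.5) are distinct, the sets $W_1,\dots,W_m$ contain at most one point in total.

*Step 1: each infinite $B_l$ lies in a translate of some $A_k$.* Take distinct $p_n\in B_l$, so that $0\in W'_l$. The right side of (A.5) is then nonempty for every $y\in B_l$. Hence exactly one $W_k$ is nonempty, say $W_k=\{w\}$, and $B_l+w\subset A_k$.

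Shift and rescale $b^{(l)}$, with the inverse rescaling of its noise, so that $B_l\subset A_k$. This does not change (A.2). Let $I_k$ be the set of indices $l$ assigned in this way to $A_k$.

*Step 2: the inclusions are equalities.* Take distinct $p_n\in A_k$ and pass to a subsequence as in (A.5). Then $W_k=\{0\}$, and the other sets $W_{k'}$ are empty. By Step 1, $W'_l=\{0\}$ for $l$ in some set $J\subset I_k$, and $W'_l$ is empty otherwise.

By (A.5), for every $y\in A_k$, the function
$$
\psi_k-\sum_{l\in J:\ y\in B_l}\chi_l
$$
is a polynomial near zero. In particular, $J$ is nonempty. Taking $y=p_n$ with $n$ large shows that $\psi_k-\sum_{l\in J}\chi_l$ is a polynomial near zero. Subtracting, so is $\sum_{l\in J:\,y\notin B_l}\chi_l$, for every $y\in A_k$. By Lemma A.1 this sum is empty. Thus $B_l=A_k$ for all $l\in J$.

Any given $l\in I_k$ belongs to $J$ if the $p_n$ are chosen in $B_l$. Hence $I_k$ is nonempty, $B_l=A_k$ for all $l\in I_k$, and $\psi_k-\sum_{l\in I_k}\chi_l$ is a polynomial near zero.

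*Step 3: no $B_l$ is finite.* Put $g=0$ in (A.2). By Step 2, the contributions of the infinite graphs cancel up to a polynomial. The total contribution of the finite $B_l$ is then a polynomial near zero. By Lemma A.1, there are none. $\square$

### A.7 Proofs of the corollaries

**Proof of Corollary 3.1.** By Theorem 3.1 and rigidity, we may take $b=a$. Since $Y_0\overset d=X_0$ has finite variance, so does $\eta$. The function $f=\log\varphi_\varepsilon-\log\varphi_\eta$ is twice continuously differentiable near zero. If $\varphi_\varepsilon$ has no zero, neither does $\varphi_{X_0}$ or $\varphi_\eta$, and $f$ is defined on all of $\mathbb R$.

We have $\sum_jf(a_js+a_{j+h}t)=0$. This series and the series of its mixed derivatives converge locally uniformly. Setting $t=0$ in the latter gives
$$
\sum_ja_{j+h}\,a_jf''(a_js)=0\qquad\text{for all }h.
$$
The transfer function of a causal filter is a nonzero $H^2$ function, so it is nonzero almost everywhere on the unit circle. The shifts of $a$ therefore span a dense subspace of $\ell^2(\mathbb Z)$. It follows that $a_jf''(a_js)=0$ for all $j$, so $f$ is linear.

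Under either assumption of the corollary, $\eta$ is then distributed as $\varepsilon$ plus a constant. So $Y$ is distributed as $X$ plus a constant, which is zero because the margins agree. $\square$

**Proof of Corollary 4.1.** By Lemma 3.1(a) and Corollary 3.1, two components with different process laws differ in some bivariate law. Choose $h_0$ to include one such lag for every such pair.

The sample energy distance of a stationary ergodic sequence with finite mean converges almost surely to the population distance (Davis et al., 2023, Theorem 3.1). Hence $D$ converges to a matrix that is zero within classes and is a positive constant between any two given classes.

Let $\bar D(C,C')$ be the average of $D$ over $C\times C'$. Ward's dissimilarity (Batagelj, 1988) equals
$$
\frac{|C||C'|}{|C|+|C'|}\Big\{2\bar D(C,C')-\bar D(C,C)-\bar D(C',C')\Big\}.
$$
This tends to zero when $C$ and $C'$ lie in the same class. It tends to a positive limit when they lie in two different classes. There are finitely many such pairs of sets. So, for large $n$, each class is fully assembled before any two classes are merged. $\square$
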